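# ECHO TIMES OF SPECTRALLY GENERATED OSCILLATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An undamped oscillatory state-space model records the age of an input in the phases of its modes. When all phases realign, an old input looks like a new one. We ask when this first happens for the $m$-mode Sturm–Liouville spectra of SpecOSS, and find that the answer reverses their ranking by frequency gaps. The Fourier, Chebyshev and Legendre spectra echo after time $\Theta(m)$. The Hermite and Laguerre spectra do not echo before $\exp(cm^{1/4})$. Moreover, they keep two impulses $t$ apart at root-mean-square phase distance at least $c/\log t$, for all $2\le t\le\exp(c\sqrt m)$. Exponential-sum estimates of Vinogradov type reach only $\exp(c(\log m)^{3/2})$. Both results follow from one Diophantine inequality: for every large real $X$, the squared distances from $X\sqrt n$ to the nearest integer, summed over $n\le C\log^2X$, exceed an absolute constant. Finally, we construct a linear readout of the Hermite and Laguerre spectra that approximates any memory kernel with Lipschitz spectral density on every horizon $T$ with $\log T=o(\log^2m)$. For the other three spectra, every readout fails by $T=16\pi m$.

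## 1 INTRODUCTION

An oscillatory state-space model (Rusch & Rus, 2025) stores its input in $m$ modes obeying $x''=-Ax+Bu$, with $A=\mathrm{diag}(\omega_k^2)$. SpecOSS (Anonymous, 2027) takes $A$ from the eigenvalues of a classical orthogonal basis. This produces two kinds of spectra. *Harmonic-type* spectra (Fourier, Chebyshev, Legendre) have $\omega_k$ nearly proportional to $k$. *Square-root* spectra (Hermite, Laguerre) have $\omega_k$ nearly proportional to $\sqrt k$.

The error bound in that paper is proportional to the horizon $T$ times the largest frequency gap. It favours the harmonic-type spectra, and it gives no information once $T$ exceeds $m$. Yet the layers are run with $m=64$ and $T$ near fifty thousand, where Hermite performs far better than Legendre.

For $T\gg m$ a different property matters. A finite undamped system eventually returns close to its initial state, and we call this return an *echo*. **How long does a generated spectrum last before its first echo?** The linear independence of square roots rules out an exact period but gives no usable bound on near returns. For random frequencies one would take a union bound over time. A generated spectrum is a single explicit sequence, so an exceptional time has to be excluded by other means.

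Our contributions are: (i) We prove that square-root spectra separate lags up to $\exp(c\sqrt m)$ with only a logarithmic loss, also under the IMEX discretisation when the frequency floor is small. (ii) We deduce a stretched-exponential lower bound on their echo time, against a linear echo time for harmonic-type spectra. (iii) We construct a linear readout that remains accurate on superpolynomial horizons.

Table 1: The two kinds of spectra. The second column is from Anonymous (2027).

| spectrum | largest gap | echo time | kernel approximation |
|---|---|---|---|
| harmonic-type | $O(m^{-1})$ | $\Theta(m)$ | fails at $T=16\pi m$ |
| square-root | $O(m^{-1/2})$ | between $e^{cm^{1/4}}$ and $e^{Cm}$ | holds if $\log T=o(\log^2m)$ |

## 2 RELATED WORK

**Oscillatory models and recurrence.** Lanthaler et al. (2023) and Huang et al. (2025) study approximation by oscillators on a fixed horizon. Upper bounds on recurrence times come from Dirichlet's theorem and its refinements (Zhang & Liu, 2017; Gupta & Short, 2026). Kotowski & Oszmaniec (2026) show that exponential bounds are attained by random Hamiltonians. We instead bound the first recurrence of a prescribed spectrum from below.

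**Square roots modulo one.** At a time $t=m^\alpha$, the estimates of Heath-Brown (2016) save a factor $m^{-c/\alpha^2}$ in $\sum_ke^{i\omega_kt}$. The uniform Vinogradov–Korobov estimates have the same shape (Ford, 2002) and become trivial when $\log t$ is of order $(\log m)^{3/2}$. Within that range they give cancellation, which is stronger than separation. Iyer (2024), improving on Steinerberger (2024), uses norms in multiquadratic fields to study sums of a fixed number of square roots; see also Aymone et al. (2026). Such a field has degree $m^{o(1)}$ if it has a basis among $\sqrt1,\dots,\sqrt m$, which confines a direct norm argument to $\log t\le m^{o(1)}$. We know of no earlier bound for this problem in which $\log t$ may be a power of $m$.

**Origins of the proofs.** Turning square-summable fractional parts into an integer recurrence is the method of Pisot (1938) for geometric sequences. We select the recurrence by partial colouring (Beck, 1981). Lemmas 2 and 3 are analogues of polynomial inequalities of Borwein et al. (1999) and Coppersmith & Rivlin (1992), respectively. Our readout averages combs with different periods, an idea found in Schroeder (1962) and Ajtai et al. (1990). Its analysis combines a norm argument like Iyer's with the box argument of Erdős (1964).

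## 3 BACKGROUND

**Generated spectra.** The eigenvalues are $\lambda_k=2k+1$ (Hermite), $k$ (Laguerre), $k^2$ (Fourier, Chebyshev) and $k(k+1)$ (Legendre). With $D=\lambda_{m-1}$, normalisation and flooring give
$$\omega_k=\sqrt{\max\{\lambda_k/D,\ a_{\min}\}},\qquad k=0,\dots,m-1.$$
We put $\omega_{\min}=\sqrt{a_{\min}}$ and call mode $k$ *unfloored* if $\lambda_k/D\ge a_{\min}$. For square-root spectra,
$$\lambda_k/D=(k+\beta_0)/M,\qquad M=m-1+\beta_0,$$
where $\beta_0=\frac12$ for Hermite and $\beta_0=0$ for Laguerre.

**Phases.** At time $t$ after a unit impulse, mode $k$ satisfies $x_k'+i\omega_kx_k=e^{i\omega_kt}$. We therefore write the state as $s(t)=(e^{i\omega_kt})_k$. One implicit–explicit (IMEX) step of size $\Delta t\le1$ has determinant $1$ and trace $2-\Delta t^2\omega_k^2$. It is conjugate to a rotation, with effective frequency
$$\omega_k^{\Delta t}=\tfrac2{\Delta t}\arcsin(\Delta t\,\omega_k/2).$$

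**Kernels.** A spectral density $\nu$ defines the memory kernel $\mathcal K_\nu(t)=\int_{\omega_{\min}}^1\nu(\omega)\frac{\sin\omega t}{\omega}\,d\omega$. The layer realises the space $\mathfrak K_m=\mathrm{span}\{\sin\omega_kt\}$, so the best error on a horizon $T$ is
$$E_m(T)=\inf_{K\in\mathfrak K_m}\ \sup_{0\le t\le T}|\mathcal K_\nu(t)-K(t)|.$$

## 4 THE ECHO TIME OF A GENERATED SPECTRUM

### 4.1 Separation and echoes

Let $\|x\|$ denote the distance from $x$ to the nearest integer. For $0<\varepsilon\le\frac15$, define the *separation* and the *echo time* by
$$\mathrm{sep}_m(t)^2=\frac1m\sum_{k}\Big\|\frac{\omega_kt}{2\pi}\Big\|^2,\qquad \tau_m(\varepsilon)=\inf\Big\{t\ge2\pi:\ \max_k\Big\|\frac{\omega_kt}{2\pi}\Big\|\le\varepsilon\Big\}.$$
Since $|e^{2\pi ix}-1|\ge4\|x\|$, separation controls the Euclidean distance between states:
$$|s(t_1)-s(t_2)|\ge4\sqrt m\ \mathrm{sep}_m(t_1-t_2).\tag{1}$$

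### 4.2 Theory

**Assumptions.** **(A1)** (floor) The floor is fixed, with $0<a_{\min}\le\frac19$; this includes every value used in SpecOSS. **(A2)** (target) The density $\nu$ is real, Lipschitz and not identically zero. **(A3)** (dynamics) The spectrum is frozen, and time is continuous unless IMEX is mentioned. The letters $c,C$ denote positive constants whose values may change.

**Proposition 1** (Harmonic-type spectra; proof in Appendix A)**.** *For a harmonic-type spectrum, fixed $\varepsilon$ and large $m$,*
$$cm\le\tau_m(\varepsilon)\le4\pi m\lceil1/\varepsilon\rceil,\qquad E_m(16\pi m)\ge\tfrac18\sup_t|\mathcal K_\nu(t)|-o(1).$$

**Interpretation.** This elementary statement is our baseline. Neither the small anharmonicity of the Legendre spectrum nor arbitrarily large readout weights remove the echo.

**Theorem 1** (Logarithmic separation; proof in Appendix C.1)**.** *There are absolute constants $c,a_*>0$ such that, for a square-root spectrum,*
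$$\mathrm{sep}_m(t)\ge\frac c{\log t}\qquad\text{for all }\ 2\le t\le\exp(c\sqrt m).$$
*If $a_{\min}\le a_*$, the same holds for the IMEX frequencies with any common step $\Delta t\in(0,1]$.*

**Interpretation.** There are no exceptional times, so the age of an impulse can be read from a noisy state. Suppose it is an even integer in $[0,T]$, and each real coordinate carries independent Gaussian noise of fixed variance $\varsigma^2$. By (1) and a union bound, nearest-state decoding fails with probability at most $T\exp(-2c^2m/(\varsigma^2\log^2T))$. The state therefore reliably holds at least a constant times $m^{1/3}$ bits of timing information.

**Theorem 2** (Stretched-exponential echo time; proof in Appendix C.2)**.** *There is an absolute constant $c>0$ such that, for a square-root spectrum and every $0<\varepsilon\le\frac15$,*
$$\exp\big(c\min\{m^{1/4}\varepsilon^{-1/2},\ m^{1/2}\}\big)\le\tau_m(\varepsilon)\le2\pi\lceil1/\varepsilon\rceil^m.$$

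**Interpretation.** At fixed tolerance, $\log\log\tau_m=\Theta(\log m)$. The rational dependences among the frequencies help here. The modes $a\sqrt d$, for fixed $d$, can all be in phase only if $\sqrt d$ is in phase very precisely.

**Theorem 3** (Kernels on superpolynomial horizons; proof in Appendix D)**.** *For a square-root spectrum and every $T\ge m\ge2$,*
$$E_m(T)\le C\exp\Big(-c\,\frac{\log^2m}{\log T}\Big).$$
*Here $c$ is absolute and $C$ depends only on $\nu$ and $a_{\min}$. The bound is attained by an explicit readout whose coefficients have absolute sum at most $C$.*

**Interpretation.** At $T=m^\alpha$ the error is $O(m^{-c/\alpha})$, compared with the exponent of order $1/\alpha^2$ supplied by exponential-sum estimates. The gain comes from choosing the weights arithmetically; we claim no improvement for the unweighted sum.

Theorems 1 and 2 rest on the following inequality, which makes no reference to oscillators.

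**Theorem 4** (Square roots modulo one, special case; full statement and proof in Appendix B)**.** *There are absolute constants $c,C>0$ such that every sufficiently large real $X$ satisfies*
$$\sum_{1\le n\le C\log^2X}\|X\sqrt n\|^2\ge c.$$

**Interpretation.** If the sum were small, some filter with coefficients in $\{-1,0,1\}$ would almost annihilate $X\sqrt n$ at large $n$ while keeping all its outputs near integers. An analytic function of this size cannot jump from one integer to another in a single step, so the output would stay near zero as $n$ decreases. The branch point of the square root forbids this.

**Remark 1** (Scope)**.** The constants are far too small to predict behaviour at $m=64$. Trained SpecOSS layers also learn a separate step for each mode, and some use a dissipative scheme. Our results agree in direction with the reported advantage of Hermite over Legendre, but they do not establish its cause.

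## 5 CONCLUSION

The spectra with the weaker frequency-gap bound have by far the longer memory. Harmonic-type spectra echo in linear time. Square-root spectra keep lags apart for a stretched-exponential time and approximate kernels on superpolynomial horizons. We have not determined the exact growth of $\log\tau_m(\varepsilon)$, which at fixed $\varepsilon$ lies between the orders $m^{1/4}$ and $m$.

# TECHNICAL APPENDICES

## A PROOF OF PROPOSITION 1

**Lower bound on the echo time.** This argument applies to all five spectra. The frequencies in $[\frac13,1]$ cover that interval with gaps $O(1/m)$. For large $m$ and $2\pi\le t\le cm$, their phases $\omega_kt/2\pi$ therefore cross an interval longer than $\frac12$ in steps shorter than $\frac12$. They cannot all lie within $\frac15$ of integers. Hence
$$\tau_m(\varepsilon)\ge cm.\tag{2}$$

**Upper bound.** Put $P=4\pi\sqrt D\le4\pi m$. For an unfloored mode, $\omega_kP/2\pi=2\sqrt{\lambda_k}$. This is an integer for Fourier and Chebyshev, and it is within $1/(4k)$ of $2k+1$ for Legendre. Thus
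$$\|\omega_kP/2\pi\|=O(1/m)\quad\text{for unfloored modes}.\tag{3}$$
Dirichlet's theorem gives an integer $1\le q\le\lceil1/\varepsilon\rceil$ with $\|q\omega_{\min}P/2\pi\|\le\varepsilon$. For large $m$, the time $qP$ is an echo.

**Kernel error.** Let $K\in\mathfrak K_m$ have error $E$ on $[0,4P]$. We may assume $E\le\sup|\mathcal K_\nu|$. The function
$$\tilde K(t)=K(t+2P)-2\cos(\omega_{\min}P)K(t+P)+K(t)$$
is $O(1)$ on $[0,P]$ and contains no floored frequency. Its frequencies $\pm\omega_k$ are separated by at least $D^{-1/2}=4\pi/P$.

For $\gamma$-separated reals $\mu_j$, Montgomery & Vaughan (1974) proved
$$\int_0^P\Big|\sum_ja_je^{i\mu_jt}\Big|^2dt\ge(P-2\pi/\gamma)\sum_j|a_j|^2.$$
The coefficients of $\tilde K$ therefore have square sum $O(1)$ and absolute sum $O(\sqrt m)$. By (3), $\tilde K(t+P)-\tilde K(t)=O(m^{-1/2})$. Expanding this difference gives, for $0\le t\le P$,
$$|K(t)|\le7\max_{j=1,2,3}|K(t+jP)|+o(1).$$
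Since $\mathcal K_\nu(t)\to0$ as $t\to\infty$, it follows that $\sup|\mathcal K_\nu|-E\le7E+o(1)$. □

## B SQUARE ROOTS MODULO ONE

**Theorem 4** (Full statement)**.** *There are absolute constants $\eta\in(0,1]$, $c_0>0$ and $L_0$ with the following property. Let $L\ge L_0$, $w=\lceil40L^2\rceil$ and $n_0=\lceil\eta L^2\rceil$. Let*
$$f(z)=X\sqrt{z+\beta}\ h\Big(\frac{z+\beta}N\Big),\qquad e^{L/2}\le X\le e^L,\quad0\le\beta\le1,\quad N\ge20w,$$
*where $h$ is analytic in the unit disc and real on $(-1,1)$, with $h(0)=1$ and $|h|\le2$. Then*
$$\sum_{n=n_0}^{10w}\|f(n)\|^2\ge c_0.$$

A *filter* is a sequence $b_0,\dots,b_{w-1}\in\{-1,0,1\}$ with $b_0\ne0$. Its output is
$$g(z)=\sum_{j}b_jF(z+j),\qquad F(z)=f(z+2)-2f(z+1)+f(z).$$
With the principal square root, $g$ is analytic near the compact set
$$\Omega=\{z:\ \mathrm{Re}\sqrt z\ge1,\ |z|\le8w\}.$$
We write $\Omega_{\rm far}=\Omega\cap\{|z|\ge6w\}$. Constants are chosen in the order $C_1,c_1,\eta,\kappa,c_0,L_0$. All are absolute, and each lemma is asserted for sufficiently large $L$.

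### B.1 The branch point prevents early decay

**Lemma 1** (Size of the output)**.** *There are $C_1>1>c_1>0$ such that every filter satisfies $\max_\Omega|g|\le C_1X$ and $\max_{[4,9]}|g|\ge c_1X$.*

*Proof.* Cauchy's estimates for $h$ give $|f''(z)|\le CX|z+\beta|^{-3/2}$ when $|z+\beta|\le12w$. The condition $\mathrm{Re}\sqrt z\ge1$ is equivalent to $|z|+\mathrm{Re}\,z\ge2$, so it is preserved by shifts to the right. Hence $|z+s|\ge\max\{1,|\mathrm{Re}\,z+s|\}$ for $z\in\Omega$ and $s\ge0$. Also $|F(z+j)|\le\max_{0\le s\le2}|f''(z+j+s)|$. Summing over $j$ proves the upper bound.

If the lower bound fails, there is a sequence of instances with $L\to\infty$ and $g/X\to0$ on $[4,9]$. Pass to a subsequence along which $\beta\to\beta^*$ and each $b_j$ is eventually equal to some $b_j^*$. For fixed $z$ we have $h((z+\beta)/N)\to1$. On $[4,9]$, the $j$-th term of $g/X$ is $O((1+j)^{-3/2})$. Dominated convergence gives, with $y=z+\beta^*$,
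$$\sum_{j\ge0}b_j^*\big(\sqrt{y+j+2}-2\sqrt{y+j+1}+\sqrt{y+j}\big)=0\qquad(4\le z\le9).$$
The left side is $b_0^*\sqrt y$ plus a function analytic in $\mathrm{Re}\,y>-1$. Since $b_0^*\neq0$, this would continue $\sqrt y$ analytically through $0$, which is impossible. □

Fix $\eta\in(0,1]$ with $\pi\sqrt\eta\,\log(C_1/c_1)<1$.

**Lemma 2** (No early decay)**.** *No filter satisfies $|g|\le1$ on $[n_0,8w]\cup\Omega_{\rm far}$.*

*Proof.* Suppose one does, and consider
$$\mu(z)=\frac2\pi\,\mathrm{Re}\arcsin\frac{\sqrt z-1}{\sqrt{n_0}}.$$
This function is continuous on $\Omega$ with values in $[0,1]$. It equals $0$ where $\mathrm{Re}\sqrt z=1$ and equals $1$ on the slit $[(1+\sqrt{n_0})^2,8w]$. It is harmonic in the rest of the interior.

The inequality $\log|g|\le(1-\mu)\log(C_1X)$ holds on $\partial\Omega$ and on the slit. By the maximum principle it holds throughout $\Omega$. On $[4,9]$ we have $\mu\ge2/(\pi\sqrt{n_0})$, so Lemma 1 gives
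$$L/2\le\log(C_1X)\le\tfrac\pi2\sqrt{n_0}\,\log(C_1/c_1).$$
For large $L$ this contradicts the choice of $\eta$. □

### B.2 The output cannot jump

Put $\sigma=4/\sqrt\eta$, $r=\lceil10\sigma\rceil$ and $\kappa=(4r^2)^{-r^2-1}$.

**Lemma 3** (One step of extrapolation)**.** *Let $n\in[n_0,6w]$ be an integer. Suppose $|g|\le\kappa$ on $\Omega_{\rm far}$ and at every integer in $(n,7w]$. Then $|g|\le\frac12$ on $[n,7w]$.*

*Proof.* Suppose $S=\max_{[n,7w]}|g|>\frac12$. Consider $G(u)=g(n+u^2)$ on the rectangle
$$|\mathrm{Re}\,u|\le U=\sqrt{7w-n},\qquad|\mathrm{Im}\,u|\le R=\tfrac12\sqrt{n_0}.$$
There $\mathrm{Re}(n+u^2)\ge\frac34n_0\ge1$ and $|n+u^2|\le7w+R^2\le8w$, so $n+u^2\in\Omega$.

On the vertical sides, $\mathrm{Re}(n+u^2)\ge7w-R^2\ge6w$, so $|G|\le\kappa<S$. On the horizontal sides, $|G|\le C_1X\le Se^{\sigma R}$, because $\sigma R\ge2L$. On the real segment, $|G|\le S$. Applying the maximum principle to $G(u)e^{\pm i\sigma u}$ in the upper and lower halves gives
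$$|G(u)|\le Se^{\sigma|\mathrm{Im}\,u|}.\tag{4}$$

Choose $u_*\ge0$ with $|G(u_*)|=S$. Then $n+u_*^2<6w$, so $U-u_*\ge w/(2\sqrt{7w})$. For large $L$, the disc $|u-u_*|\le6r$ therefore lies in the rectangle.

Every interval $[x,x+\frac1{2r}]$ with $x\ge r$ contains the square root of a positive integer. Choose such a point $u_j$ for each $x=u_*+r+j/r$ with $0\le j<r^2$. These nodes are $\frac1{2r}$-separated, lie within $2r$ of $u_*$, and satisfy $|G(u_j)|\le\kappa$. The Lagrange interpolant $p$ of $G$ at these nodes obeys
$$|p(u_*)|\le\kappa r^2(4r^2)^{r^2}=\tfrac14.$$
By Hermite's remainder formula and (4),
$$|G(u_*)-p(u_*)|=\bigg|\frac1{2\pi i}\oint_{|u-u_*|=6r}\frac{G(u)}{u-u_*}\prod_j\frac{u_*-u_j}{u-u_j}\,du\bigg|\le Se^{6\sigma r}2^{-r^2}\le\frac S2.$$
The last step uses $6\sigma\le0.6r$ and $r\ge40$. Thus $S\le\frac12$, a contradiction. □

### B.3 Choosing the filter

Put $c_0=10^{-6}\kappa^2$.

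**Lemma 4** (Partial colouring)**.** *If $\sum_{n=n_0}^{10w}\|f(n)\|^2<c_0$, then some filter satisfies $\|g(n)\|\le\kappa$ at every integer $n\in[n_0,7w]$, and $|g|\le\kappa$ on $\Omega_{\rm far}$.*

*Proof.* For $n_0\le n\le10w$, let $\delta_n$ be $f(n)$ minus its nearest integer. Put $\delta_n=0$ for other $n$. The second differences $\delta'_n=\delta_{n+2}-2\delta_{n+1}+\delta_n$ have square sum at most $16c_0$.

We attach two records to each sign vector $\xi\in\{\pm1\}^w$. The first consists of the integers $Z_n$ nearest to $\kappa^{-1}\sum_{j=0}^{w-1}\xi_j\delta'_{n+j}$, for $-w<n\le7w$. An integer nearest to $y$ has modulus at most $4y^2$. For uniformly random $\xi$, this gives
$$\mathbb E\sum_n|Z_n|\le8w\cdot64c_0/\kappa^2\le w/400.$$
At least $2^{w-1}$ sign vectors therefore have $\sum|Z_n|\le w/200$. Weighting each integer vector by $200^{-\sum|Z_n|}$ shows that their first records take at most
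$$200^{w/200}(201/199)^{8w}\le2^{w/4}$$
values.

The second record consists of the moments $\sum_j\xi_j(j/w)^l$ for $0\le l\le J=\lceil4L\rceil$, rounded down to multiples of $e^{-2L}$. It takes at most $(2we^{2L}+2)^{J+1}\le e^{13L^2}$ values.

Since $2^{3w/4-1}>e^{13L^2}$, two distinct sign vectors share both records. Half their difference is a nonzero vector $b'\in\{-1,0,1\}^w$ with
$$\Big|\sum_jb'_j\delta'_{n+j}\Big|\le\kappa\quad(-w<n\le7w),\qquad\Big|\sum_jb'_j(j/w)^l\Big|\le e^{-2L}\quad(0\le l\le J).\tag{5}$$
Let $v$ be its first nonzero index, and put $b_j=b'_{v+j}$, padded with zeros. Then $g(z)=\sum_{j\ge v}b'_jF(z-v+j)$. For integers $n\in[n_0,7w]$ we have $g(n)\equiv\sum_jb'_j\delta'_{n-v+j}\pmod1$, which proves the first claim.

Now let $z\in\Omega_{\rm far}$. The function $f$ continues analytically from $z$ to the disc of radius $3w+2$ about $z$, where it is bounded by $CX\sqrt w$. This continuation agrees with $f$ on the horizontal segment to the right of $z$. Cauchy's estimates give
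$$F(z-v+s)=\sum_{l\ge0}\gamma_l(s/w)^l,\qquad|\gamma_l|\le CX\sqrt w\,2^{-l}.$$
Using (5) for $l\le J$ and the trivial bound $w$ for higher moments, we obtain
$$|g(z)|\le Ce^L\sqrt w\,\big(e^{-2L}+w2^{-J}\big).$$
This tends to zero as $L\to\infty$. □

### B.4 Proof of Theorem 4

Suppose the sum is less than $c_0$, and take the filter of Lemma 4. Then $|g|\le\kappa$ at all integers in $[6w,7w]$.

Descend from $n=6w$ to $n=n_0$. At each step, Lemma 3 gives $|g(n)|\le\frac12$. Since $g(n)$ is real, $|g(n)|=\|g(n)\|\le\kappa$, which permits the next step.

The last application gives $|g|\le\frac12$ on $[n_0,7w]$. Together with the bound on $\Omega_{\rm far}$, this contradicts Lemma 2. □

## C SEPARATION AND ECHO TIME

### C.1 Proof of Theorem 1

Write the frequency belonging to a diagonal entry $A$ as $\varphi(A)=\sqrt A\,h(A)$. In continuous time, $h=1$. Under IMEX, $h(A)=\arcsin(y)/y$ with $y=\Delta t\sqrt A/2$. This is a power series in $A$ with nonnegative coefficients, bounded by $\pi/3$ on the unit disc. Theorem 4 applies in both cases.

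**Bounded times.** Fix $t_0$. The modes with $\lambda_k/D\ge\frac19$ contribute to $\mathrm{sep}_m(t)^2$ a Riemann sum for $\int_{1/9}^1\|t\varphi(A)/2\pi\|^2dA$. This integral is positive and continuous for $(t,\Delta t)\in[2,t_0]\times[0,1]$, and the sums converge uniformly. The claim thus holds for $t\le t_0$ and large $m$. For the remaining $m$, we decrease $c$ until $\exp(c\sqrt m)<2$.

**Large times.** Put $L=\log t\le c\sqrt m$ and
$$q=\Big\lfloor\frac M{8000w}\Big\rfloor,\qquad N=\frac Mq,\qquad X=\frac t{2\pi\sqrt N}.$$
If $c$ is small, then $q\ge1$ and $8000w\le N\le16000w$. If $t_0$ is large and $t\ge t_0$, then $e^{L/2}\le X\le e^L$.

Fix a residue $0\le\rho<q$ and put $\beta=(\rho+\beta_0)/q$. For $k=qn+\rho$ we have $\lambda_k/D=(n+\beta)/N$, so $t\varphi(\lambda_k/D)/2\pi=f(n)$. For $n_0\le n\le10w$, the value $\lambda_k/D$ lies in $[a_*,\frac1{400}]$, where $a_*=10^{-6}\eta$. Summing Theorem 4 over $\rho$ gives
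$$\sum_{k:\ a_*\le\lambda_k/D\le1/400}\Big\|\frac{t\varphi(\lambda_k/D)}{2\pi}\Big\|^2\ge c_0q\ge\frac{cm}{L^2}.\tag{6}$$
If $a_{\min}\le a_*$, these modes are unfloored and the proof is complete.

**Larger floors in continuous time.** Write each eigenvalue in (6) as $a^2d$ with $d$ squarefree. Put $Q=\sqrt{D/d}\ge20a$, and fix an even integer $H\in[Q/3,Q/3+2]$ depending only on $d$.

Both $a+H$ and $a+2H$ lie in $[Q/3,Q]$ and have the parity of $a$. Hence $(a+H)^2d$ and $(a+2H)^2d$ are unfloored eigenvalues of the same spectrum. With $\theta=t/(2\pi Q)$, the identity $a=2(a+H)-(a+2H)$ gives
$$\|a\theta\|^2\le5\big(\|(a+H)\theta\|^2+\|(a+2H)\theta\|^2\big).$$
Each unfloored mode is used at most twice. The left side of (6) is therefore at most $10m\,\mathrm{sep}_m(t)^2$. □

### C.2 Proof of Theorem 2

The upper bound is Dirichlet's simultaneous approximation theorem applied to $\omega_0,\dots,\omega_{m-1}$. For the lower bound we may take $m$ large, since $\tau_m\ge2\pi$. Let $t\ge2\pi$ satisfy $\max_k\|\omega_kt/2\pi\|\le\varepsilon$. By (2), $t\ge cm$.

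Take $k\ge1$ with $Q=\sqrt{D/\lambda_k}\ge24$, and put $\theta=t/(2\pi Q)$. For every odd $a\in[Q/3,Q]$, the number $a^2\lambda_k$ is an unfloored eigenvalue. Thus $a\theta\equiv\varepsilon_a\pmod1$ with $|\varepsilon_a|\le\varepsilon$.

The differences $\varepsilon_{a+2}-\varepsilon_a$ are congruent to $2\theta$ and have modulus less than $\frac12$, so they are all equal. There are at least $Q/3-2\ge Q/4$ of them, and their sum has modulus at most $2\varepsilon$. Hence $\|2\theta\|\le8\varepsilon/Q$. With $X=t/(\pi\sqrt M)$, this reads
$$\big\|X\sqrt{k+\beta_0}\big\|\le8\varepsilon\sqrt{(k+\beta_0)/M}\qquad\text{for }k\ge1,\quad k+\beta_0\le M/576.$$

Since $X\ge c\sqrt m$, Theorem 4 applies with $L=\log X$ and $h=1$. It shows that either $10w+1>M/576$ or $c_0\le64\varepsilon^2(10w+1)^2/M$. The first case gives $L\ge c\sqrt m$, and the second gives $L\ge cm^{1/4}\varepsilon^{-1/2}$. Finally, $t\ge X=e^L$. □

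## D PROOF OF THEOREM 3

We may assume that $m$ is large; otherwise the zero readout suffices.

### D.1 Combs inside the spectrum

Let $\psi(\omega)=\nu(\omega)/\omega$ on $[\omega_{\min},1]$ and $\psi=0$ elsewhere. This function has bounded variation. For odd $d\le D^{1/10}$, put $s_d=\sqrt{d/D}\le D^{-9/20}$ and
$$K_d(t)=2s_d\sum_{a\ge1\text{ odd}}\psi(as_d)\sin(as_dt).$$
Every frequency that occurs is $\sqrt{a^2d/D}\in[\omega_{\min},1]$ with $a^2d$ odd. Thus $K_d\in\mathfrak K_m$ for both spectra, and its coefficients have absolute sum at most $C$.

Comparison with a Riemann sum, summation by parts and integration by parts give, respectively,
$$|K_d(t)-\mathcal K_\nu(t)|\le Cs_d(1+t),\qquad|K_d(t)|\le\frac{Cs_d}{\|s_dt/\pi\|},\qquad|\mathcal K_\nu(t)|\le\frac Ct.$$
Call $d$ *resonant at $t$* if $s_dt/\pi$ is within $D^{-1/4}$ of a positive integer. If $d$ is not resonant, then
$$|K_d(t)-\mathcal K_\nu(t)|\le CD^{-1/5}.\tag{7}$$
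For $t\le D^{1/5}$, this follows from the first estimate. For larger $t$ it follows from the other two, since either $\|s_dt/\pi\|>D^{-1/4}$ or $\|s_dt/\pi\|=s_dt/\pi$.

### D.2 The readout

Let $r$ be the least integer with $2^r>1+10\log T/\log D$, so that $2^r\le C\log T/\log m$. Put $Y=\lfloor D^{1/(40\cdot2^r)}\rfloor$. It suffices to achieve error $C/Y$. If $Y=1$, we use the zero readout. Otherwise $2^r\le\frac1{40}\log_2D\le D^{1/10}$.

Divide the first odd primes into consecutive blocks $\mathcal P_1,\dots,\mathcal P_r$ with $|\mathcal P_i|=Y^{2^{i-1}}$. The $n$-th prime is at most $n^2$ for $n\ge2$, so every prime in $\mathcal P_i$ is at most $(2|\mathcal P_i|)^2\le Y^{2^{i+1}}$.

Let $\mathcal D$ be the set of products $p_1\cdots p_r$ with $p_i\in\mathcal P_i$. Its elements are at most $Y^{2^{r+2}}\le D^{1/10}$. Our readout is
$$K=\frac1{|\mathcal D|}\sum_{d\in\mathcal D}K_d.$$

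**Lemma 5** (Few combs resonate together)**.** *At each $t\le T$, the fraction of resonant $d\in\mathcal D$ is less than $2/Y$.*

*Proof.* Suppose otherwise. We first find a box of resonant elements. Let a subset of $\mathcal P_i\times\dots\times\mathcal P_r$, with $i<r$, have density $\rho\ge2/|\mathcal P_i|$. By Cauchy–Schwarz, the intersection of its fibres over two independent uniform elements of $\mathcal P_i$ has mean density at least $\rho^2$. Equal elements contribute $\rho/|\mathcal P_i|\le\rho^2/2$ to this mean. Some two distinct elements therefore have a common fibre of density at least $\rho^2/2\ge2/|\mathcal P_{i+1}|$.

Iterating leaves at least two elements in the last coordinate. We obtain distinct primes $p_{i,0},p_{i,1}\in\mathcal P_i$ such that all products
$$d_{\mathbf j}=\prod_ip_{i,j_i},\qquad\mathbf j\in\{0,1\}^r,$$
are resonant. With $y=t/(\pi\sqrt D)$, there are thus integers $n_{\mathbf j}\ge1$ with $|n_{\mathbf j}-y\sqrt{d_{\mathbf j}}|\le D^{-1/4}$.

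Let $\bar{\mathbf j}$ be the complement of $\mathbf j$. For $\chi\in\{0,1\}^r$, define the algebraic integers
$$\Gamma_\chi=\sum_{\mathbf j}(-1)^{\chi\cdot\mathbf j}\,n_{\mathbf j}\sqrt{d_{\bar{\mathbf j}}}.$$
The product $d_{\mathbf j}d_{\bar{\mathbf j}}$ does not depend on $\mathbf j$, so the terms proportional to $y$ cancel when $\chi\ne0$. Consequently
$$|\Gamma_\chi|\le2^rD^{-1/4+1/20}\le D^{-1/10}\quad(\chi\ne0),\qquad0<\Gamma_0\le2^{r+1}yD^{1/10}\le t.$$

The Galois group of the field generated by the $2r$ numbers $\sqrt{p_{i,j}}$ changes their signs independently. It sends $\Gamma_0$ to the numbers $\pm\Gamma_\chi$, with each $\chi$ occurring equally often. The norm of $\Gamma_0$ is a nonzero integer, so $\prod_\chi|\Gamma_\chi|\ge1$. Hence $t\ge D^{(2^r-1)/10}>T$, a contradiction. □

Each resonant comb has error at most $C$, and every other comb satisfies (7). Lemma 5 therefore gives
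$$\sup_{0\le t\le T}|K(t)-\mathcal K_\nu(t)|\le C\big(D^{-1/5}+Y^{-1}\big)\le C\exp\Big(-c\,\frac{\log^2m}{\log T}\Big).\qquad\square$$
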